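\documentclass[12pt]{article}

\usepackage{natbib}
\usepackage{amsfonts,amssymb}
\usepackage{amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sIn}{\mathrm{in}}
\newcommand{\sOut}{\mathrm{out}}

\title{A Transfer Principle from Finite to General State Spaces for
Mixing Times, Hitting Times and the Spectral Radius}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that every Markov chain with a stationary distribution, on an
arbitrary state space, has a sequence of finite models, which are
reversible if the chain is.  In the limit the models have the spectral
radius of the chain, between one and two times its mixing time, and
comparable conductance and hitting times of large sets.  Inequalities
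among these quantities that hold for finite chains, uniformly in the
number of states, therefore hold up to constants in general state
spaces, with no regularity assumption.  The factor two is optimal for
models obtained by coarse-graining.

\vspace{0.8cm}
\noindent \textbf{Keywords:} Markov chains, mixing time, spectral
radius, hitting time, coarse-graining, general state space.
\end{abstract}

\vspace{1cm}

Let $T$ be a Markov kernel with stationary distribution $\pi$ on a
measurable space $\X$.  We assume only that the $\sigma$-algebra is
not $\{\emptyset,\X\}$.  Write $\|\mu\|=\sup_A|\mu(A)|$ for the total
variation norm, and set
$$\Delta(T)\equiv\sup_{x\in\X}\|T(x,\cdot)-\pi\|,\quad
\Delta_n(T)\equiv\Delta(T^n),\quad
\tau_\epsilon(T)\equiv\min\{n\geq1:\Delta_n(T)\leq\epsilon\}.$$
We abbreviate $\tau_{1/4}$ to $\tau$.  For a probability distribution
$a$ on $\{0,1,\ldots\}$ let $T_a\equiv\sum_j a_jT^j$; this covers the
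lazy, continuous-time and Ces\`aro versions of the chain.  With $f,g$
ranging over the mean-zero functions in the unit ball of $L_2(\pi)$,
let
$$\rho(T)\equiv\sup_{f,g}\langle f,Tg\rangle,\qquad
\lambda(T)\equiv\sup_f\langle f,Tf\rangle .$$
For reversible $T$, $\rho$ is the spectral radius and $1-\lambda$ is
the right spectral gap, capped at one.  The conductance and the
hitting time of large sets are
$$\Phi(T)\equiv1\wedge\inf_{0<\pi(A)<1}
\frac{\langle 1_A,T1_{A^c}\rangle}{\pi(A)\pi(A^c)},\qquad
H_\alpha(T)\equiv\sup_{x,\ \pi(A)\geq\alpha}\E_x\min\{n\geq0:X_n\in A\}.$$
Mixing and hitting times may be infinite.

Many inequalities among these quantities are known for finite chains,
with constants that do not involve the number of states
\citep{aldous,oliveira,peressousi,bhp}.  Their extensions to general
state spaces have been made one at a time.  \citet{alw} compare
stopping-rule and time-averaged notions of mixing by direct arguments.
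\citet{woodard} extends the bound $\tau_\epsilon\geq\ln(2\epsilon)/\ln\rho$
using the spectral theorem.  The work closest to ours is that of
\citet{ads}, who use hyperfinite representations to extend the
equivalence of mixing and hitting times.  They treat reversible
kernels on $\sigma$-compact metric spaces for which
$x\mapsto T(x,\cdot)$ is continuous in total variation, and reach
typical Gibbs and Metropolis--Hastings samplers by further arguments.

There are two obstacles to a general principle.  First, some
dimension-free statements do not extend.  If a finite chain satisfies
$\mathrm{osc}(Tf)\geq c\,\mathrm{osc}(f)$ for all $f$, where
$\mathrm{osc}=\sup-\inf$ and $c>0$, then it is invertible modulo
constants, and duality gives $\|\mu T-\nu T\|\geq c\|\mu-\nu\|$ for all
probability measures $\mu,\nu$.  Now let $P$ move from
$x\in\{0,1,\ldots\}$ to $\max(x-1,0)$ with probability $0.9$ and to
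$x+1$ otherwise, and let $T(x,\cdot)=(P(x,\cdot)+\pi)/2$.  This chain
is reversible and uniformly ergodic, and satisfies the hypothesis for
bounded $f$ with $c=0.4$.  Yet it annihilates the signed measure with
$\omega(2j)=-\omega(2j+1)=(-1/9)^j$.

Second, ordinary discretization can fail.  Lumping the cells of a
partition preserves lower bounds on the spectral gap
(\citealp[Proposition 4.44]{aldousfill}; \citealp{cag}), but it can
increase the mixing time by an unbounded factor \citep{hermonperes}.
Theorem~\ref{Thm:Transfer} shows that a general principle holds
nonetheless for all the quantities defined above.

\begin{theorem}\label{Thm:Transfer}
For every $T$ there are finite Markov chains $S_1,S_2,\ldots$ with
strictly positive transition matrices, reversible if $T$ is
reversible, such that the following hold as $k\to\infty$.
\begin{enumerate}
\item[(a)] $\rho(S_k)\to\rho(T)$ and $\lambda(S_k)\to\lambda(T)$, and
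the limit points of $\Phi(S_k)$ lie in $[\Phi(T)/2,\Phi(T)]$.
\item[(b)] For every $\epsilon\in(0,1)$, the limit points of
$\tau_\epsilon(S_k)$ lie in $[\tau_\epsilon(T),\,2\tau_\epsilon(T)-1]$.
\item[(c)] For every distribution $a$ we have
$\liminf\Delta((S_k)_a)\geq\Delta(T_a)$, and the limit points of
$\tau((S_k)_a)$ lie in $[\tau(T_a),\,84\,\tau(T_a)]$.
\item[(d)] For all $0<\alpha<\beta<1$,
$$\liminf H_\alpha(S_k)\geq H_\beta(T),\qquad
\limsup H_\beta(S_k)\leq\frac{120\,(H_\alpha(T)+1)}{(\beta-\alpha)^2}.$$
\end{enumerate}
\end{theorem}

\noindent One sequence serves for all the quantities at once, and the
suprema for $T$ are over every starting point, not almost every one.
To extend a finite inequality, one applies it to $S_k$ and lets
$k\to\infty$.  For example, the next result removes the regularity
assumptions of \citet{ads}, and shows that the lower bound of
\citet{woodard} becomes sharp up to constants once hitting times are
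added to it.  Let
$\tau_{\rm ave}(T)\equiv\min\{n\geq1:\Delta((T^n+T^{n+1})/2)\leq1/4\}$.

\begin{corollary}\label{Cor:Hit}
Fix $\alpha\in(0,\frac12)$.  For every reversible $T$, up to factors
depending only on $\alpha$,
$$\tau(T)\asymp\frac{1}{1-\rho(T)}+H_\alpha(T),\qquad
\tau\Big(\frac{I+T}{2}\Big)\asymp\tau_{\rm ave}(T)\asymp1+H_\alpha(T).$$
\end{corollary}

The chains $S_k$ are built from coarse-grainings of $T$, in the
following sense.  Let $\Gamma$ be a Markov kernel from $\X$ to a
finite set $V$, with $\pi_V\equiv\pi\Gamma$ strictly positive, and let
$\Lambda(v,dx)\equiv\pi(dx)\Gamma(x,v)/\pi_V(v)$.  We call
$S\equiv\Lambda T\Gamma$ a \emph{coarse-graining} of $T$.  It has
stationary distribution $\pi_V$ and is reversible if $T$ is.  Lumping
is the case of deterministic $\Gamma$.  We say that $S$
\emph{resolves} a finite partition $\cP$ with error $\eta$ if, for
$v\sim\pi_V$, two independent draws from $\Lambda(v,\cdot)$ fall in
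different cells of $\cP$ with probability at most $\eta$.
Theorem~\ref{Thm:Sharp} finds the exact delay that accurate
coarse-graining can force.

\begin{theorem}\label{Thm:Sharp}
(i) For every $T$, finite partition $\cP$, integer $N$ and $\eta>0$,
some coarse-graining $S$ resolves $\cP$ with error zero and satisfies
$$\Delta_{2n-1}(S)\leq\Delta_n(T)+\eta\qquad\forall n\leq N.$$
(ii) For every $n\geq2$ and $0<\eta\leq1/(400n)$ there are a
reversible $T$ on a standard Borel space, with $\Delta_n(T)\leq\eta$,
and a finite partition $\cP$, such that every coarse-graining $S$ that
resolves $\cP$ with error $\eta$ satisfies
$$\Delta_{2n-2}(S)>\frac{1}{30n}.$$
\end{theorem}

\noindent Thus coarse-graining cannot improve the bound
$2\tau_\epsilon-1$ in Theorem~\ref{Thm:Transfer}(b), even by one step.
We do not know whether finite models of some other kind can.

The idea behind (i) is to round the state, at each step, to a
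resolution drawn at random from many widely separated ones.  Within a
window of time only the coarsest rounding then has an effect, and one
of the two stretches beside it is long enough for $T$ to mix.
Averaging widely separated projections is a device familiar from
quasicentral approximate units \citep{arveson}.  The use of codes in
(ii) was suggested by the decompositions of dense graphs into induced
matchings of \citet{ams}.

\begin{proof}[Proof of Theorems~\ref{Thm:Transfer} and \ref{Thm:Sharp}(i)]
Markov kernels contract $\|\cdot\|$, and those that preserve $\pi$
preserve absolute continuity with respect to $\pi$.  The sequence
$\Delta_n$ is nonincreasing and $2\Delta_n$ is sub-multiplicative
\citep[Proposition 3]{robertsrosenthal}.  For a positive measure
$\sigma$ we write $|\sigma|$ for its mass,
$\bar\sigma=\sigma/|\sigma|$, and $\sigma1_D$ for its restriction to
$D$.

\medskip\noindent\emph{The partitions.}
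Fix countable lists of simple functions and sets along which the
extrema defining $\rho(T)$, $\lambda(T)$ and $\Phi(T)$ are approached.
Fix also a countable list of pairs $(x,A)$ along which the supremum
defining $H_\beta(T)$ is approached for each rational $\beta$, and
$$\Delta(T_a)=\sup_{x,A}\,[\pi(A)-T_a(x,A)]$$
is approached for each finitely supported rational $a$.  By
approximation the latter then holds for every $a$.

For a listed $x$, let $\sigma_t$ be the part of $T^t(x,\cdot)$ that is
singular with respect to $\pi$.  Put $\nu_0=\delta_x-\sigma_0$ and
$\nu_{t+1}=\sigma_tT-\sigma_{t+1}$.  Each $\nu_t$ is a positive measure
with $\nu_t\ll\pi$, and
\begin{align}\label{Eqn:Lebesgue}
T^j(x,\cdot)=\sigma_j+\sum_{s=0}^{j}\nu_sT^{j-s},\qquad
\sigma_tT^j=\sigma_{t+j}+\sum_{s=t+1}^{t+j}\nu_sT^{t+j-s}.
\end{align}
Let $Z$ be a $\pi$-null set that carries $\sigma_t$ for all $t$ and
all listed $x$.

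Now fix $k$, keep the first $k$ items of each list, and set
$\delta=k^{-3}$ and $M=k^4$.  We choose finite partitions
$\cP_1,\ldots,\cP_M$, each refining the previous one.  Null cells are
merged into other cells, and the requirements below are understood up
to null sets.  Let $\pi_C=\pi(\cdot\mid C)$, and let $E_m$ be the
kernel that moves a point of $C\in\cP_m$ to a draw from $\pi_C$.

Take $\cP_1$ so fine that the retained functions and sets are
$\cP_1$-measurable and that, whatever refinements are chosen later,
each retained pair $(x,A)$ satisfies
\begin{align}\label{Eqn:First}
\|\nu_s(1_DT)^j(E_m-I)\|\leq\delta|\nu_s|
\qquad\forall s,j\leq k,\ D\in\{\X,A^c\},\ m\geq1.
\end{align}
For this it suffices to approximate the densities of the finitely many
measures $\nu_s(1_DT)^j$ in $L_1(\pi)$ by $\cP_1$-measurable
functions.  Given $\cP_m$, take $\cP_{m+1}$ so fine that the bounded
functions
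$$T^t1_C\quad\text{and}\quad\frac{d(\pi_CT^t)}{d\pi},
\qquad C\in\cP_m,\ t\leq k,$$
vary by at most $\delta/|\cP_m|$ on each of its cells.

The index $m$ will be called a level.  We claim that a rounding hides
all the finer roundings next to it.  Precisely, let $\mu\ll\pi$ be a
probability measure, and let $R=TE_{m_1}T\cdots E_{m_{n-1}}T$ with
$n\leq k$ and all $m_i>m$.  Then
\begin{align}\label{Eqn:Hide}
\|\mu RE_m-\mu T^nE_m\|\leq k\delta,\qquad
\|\mu E_mR-\mu E_mT^n\|\leq k\delta .
\end{align}
To show (\ref{Eqn:Hide}), telescope in the two possible ways:
$$R-T^n=\sum_{i=1}^{n-1}TE_{m_1}\cdots T(E_{m_i}-I)T^{n-i}
=\sum_{i=1}^{n-1}T^i(E_{m_i}-I)TE_{m_{i+1}}\cdots T .$$
For any set $B$, the function $f=E_m1_B$ is $\cP_m$-measurable with
values in $[0,1]$, so $|(E_{m_i}-I)T^{n-i}f|\leq\delta$ almost
everywhere.  This gives the first bound.  The second follows because
$\mu E_m$ is a mixture of the $\pi_C$ with $C\in\cP_m$, and
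$\|\pi_CT^i(E_{m_i}-I)\|\leq\delta$.

\medskip\noindent\emph{The coarse-graining.}
Let $V=\{(m,C):m\leq M,\ C\in\cP_m\}$, and let $\Gamma$ send a point
to a uniformly random level together with its cell at that level.
Then $\Lambda((m,C),\cdot)=\pi_C$, and $S=\Lambda T\Gamma$ satisfies
\begin{align}\label{Eqn:Powers}
S^{j+1}=\Lambda(TK)^jT\Gamma,\qquad
K\equiv\Gamma\Lambda=\frac1M\sum_{m=1}^ME_m .
\end{align}
We will show two facts about $S$.  The first is
\begin{align}\label{Eqn:Double}
\Delta_{2n-1}(S)\leq\Delta_n(T)+2k^{-2}\qquad\text{if }2n-1\leq k .
\end{align}
This proves Theorem~\ref{Thm:Sharp}(i), since $\cP_1$ may be chosen to
refine $\cP$.  The second is that, for a fixed distribution $b$ and
integer $r\geq2$, there is a Markov kernel $G$ from $\X$ to $V$ with
$\pi G=\pi_V$ and
\begin{align}\label{Eqn:Dominate}
\max_{v\in V}\|(S_b)^rS(v,\cdot)-\Lambda T_bG(v,\cdot)\|
\leq\frac1r+b_0^r+o(1)\qquad\text{as }k\to\infty.
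\end{align}

For (\ref{Eqn:Double}), the case $n=1$ is immediate.  For $n\geq2$,
(\ref{Eqn:Powers}) expresses $S^{2n-1}$ as the mean of
$\Lambda TE_{m_1}T\cdots E_{m_{2n-2}}T\Gamma$ over independent uniform
levels.  These are distinct except with probability at most
$k^2/M=k^{-2}$.  Suppose that they are distinct and that $m_i$ is the
lowest.  If $i\geq n$, the first bound in (\ref{Eqn:Hide}) shows that
the law just after $E_{m_i}$ is within $\Delta_n(T)+k\delta$ of $\pi$.
If $i<n$, then at least $n$ factors $T$ follow $E_{m_i}$, and the
second bound shows the same for the law just before $\Gamma$.  The
remaining factors do not increase the distance to stationarity, and
(\ref{Eqn:Double}) follows.

For (\ref{Eqn:Dominate}), write $(S_b)^rS$ as the mean of
$\Lambda R_1\cdots R_rT\Gamma$.  Here the $R_i$ are independent, and
$R_i$ is a product of $L_i\sim b$ factors $TE_m$ with independent
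uniform levels.  Let $m$ be the lowest level in $R_2\cdots R_r$.  Split
this product as $R'E_mR''$ at the first occurrence of that level, and
let $\ell$ be the number of factors $T$ in $R'$.  Define $G$ as the
mean of $T^\ell E_mR''T\Gamma$, read as $T\Gamma$ when the product is
empty.  Then $\pi G=\pi_V$.  If $\sum_iL_i\leq k$ and all levels in
$R_1$ exceed $m$, then (\ref{Eqn:Hide}) lets us replace $R_1R'$ by
$T^{L_1+\ell}$ at a cost of $k\delta$.  This replacement is available
except in the following three cases.
\begin{itemize}
\item $\sum_iL_i>k$, or two levels coincide.  This has probability $o(1)$.
\item Every $L_i$ is zero.  This has probability $b_0^r$.
\item The unique lowest level lies in $R_1$.  By symmetry this has
probability at most $1/r$.
\end{itemize}
Since $L_1$ is independent of $R_2,\ldots,R_r$, the mean of
$\Lambda T^{L_1+\ell}E_mR''T\Gamma$ is $\Lambda T_bG$.  This gives
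(\ref{Eqn:Dominate}).

We next verify (a) with $S$ in place of $S_k$.  The map
$f\mapsto\Gamma f$ preserves means and contracts $L_2$ norms, and
$\langle f,Sg\rangle=\langle\Gamma f,T\Gamma g\rangle$.  Hence
$\rho(S)\leq\rho(T)$ and $\lambda(S)\leq\lambda(T)$.  If $f$ is
$\cP_1$-measurable, then $\Lambda f$ has the same distribution as $f$,
and $\Gamma\Lambda f=f$.  Applied to the listed functions and sets,
this gives $\rho(S)\to\rho(T)$, $\lambda(S)\to\lambda(T)$ and
$\limsup\Phi(S)\leq\Phi(T)$.

To bound $\Phi(S)$ from below, take $B\subset V$ and $g=\Gamma1_B$.
Let $(X_0,X_1)$ be a stationary step of $T$, so that
$Q\equiv\langle1_B,S1_{B^c}\rangle=\E\,g(X_0)(1-g(X_1))$.  Then
\begin{align*}
Q&=\pi(g(1-g))+\tfrac12\E(g(X_0)-g(X_1))^2\geq\pi(g(1-g)),\\
Q&\geq\E(g(X_0)-g(X_1))^+
\geq\Phi(T)\int_0^1\pi(g>s)\,\pi(g\leq s)\,ds
\geq\Phi(T)\,\mathrm{Var}_\pi(g).
\end{align*}
The last step holds because the integral is $\frac12\E|g(X)-g(X')|$
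for independent $X,X'\sim\pi$, and $0\leq g\leq1$.  Since
$\pi_V(B)\pi_V(B^c)=\pi(g(1-g))+\mathrm{Var}_\pi(g)$, we get
$\Phi(S)\geq\Phi(T)/2$.

\medskip\noindent\emph{Singular starting points.}
The chain $S$ ignores null sets, so we extend it to a chain $\hat S$
on $V\cup U$, where the states of $U$ are transient.  For each
retained $x$, and each $t\leq k$ with $\sigma_t\neq0$, the set $U$
contains a state $u_t$.  For $t<k$ set
$$\hat S(u_t,\cdot)=\big(|\sigma_{t+1}|\,\delta_{u_{t+1}}+\nu_{t+1}\Gamma\big)/|\sigma_t|,$$
and set $\hat S(u_k,\cdot)=\pi_V$.  Mass that enters $V$ as
$\nu_s\Gamma$ becomes $\nu_s(KT)^j\Gamma$ after $j$ more steps.  Since
$K$ commutes with $1_D$, telescoping and (\ref{Eqn:First}) give
\begin{align}\label{Eqn:Track}
\|\nu_s(1_DKT)^j-\nu_s(1_DT)^j\|\leq k\delta|\nu_s|
\qquad\forall s,j\leq k,\ D\in\{\X,A^c\}.
\end{align}

We claim that (\ref{Eqn:Double}) holds for $\hat S$ as well.  Start at
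$u_t$, and suppose first that $t+n\leq k$.  By (\ref{Eqn:Lebesgue})
and (\ref{Eqn:Track}), the restriction of $\hat S^n(u_t,\cdot)$ to $V$
is within $k\delta$ of $\omega\Gamma$, where $\omega$ is the
absolutely continuous part of $\bar\sigma_tT^n$.  Therefore
$$\|\hat S^n(u_t,\cdot)-\pi_V\|\leq(\pi-\omega)^+(\X)+k\delta
=\|\bar\sigma_tT^n-\pi\|+k\delta\leq\Delta_n(T)+k\delta .$$
If $t+n>k$, the chain enters $V$ either by time $n$ with conditional
law $\pi_V$, or by time $n-1$ with one of the conditional laws
$\bar\nu_s\Gamma$.  By (\ref{Eqn:Track}), $\bar\nu_s\Gamma S^n$ is
within $\Delta_n(T)+k\delta$ of $\pi_V$.  This proves the claim.  Also
$\hat S^j(u_t,U)\leq|\sigma_{t+j}|/|\sigma_t|=\bar\sigma_tT^j(Z)$ for
all $j$, so every distribution $b$ satisfies
\begin{align}\label{Eqn:Exit}
\max_{u\in V\cup U}\hat S_b(u,U)\leq\sup_{y\in\X}T_b(y,Z).
\end{align}

For a retained pair $(x,A)$, let
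$\mu_x=|\sigma_0|\delta_{u_0}+\nu_0\Gamma$ and
$\hat A=\{(m,C)\in V:C\subset A\}$.  Then $\pi_V(\hat A)=\pi(A)$, and
for $j\leq k$ we have
\begin{align}
\mu_x\hat S^j(\hat A)&\leq T^j(x,A)+k\delta,\label{Eqn:LowMix}\\
\Pr\nolimits_{\mu_x}(\hat S\text{ avoids }\hat A\text{ up to time }j)
&\geq\Pr\nolimits_x(T\text{ avoids }A\text{ up to time }j)-k\delta .
\label{Eqn:LowHit}
\end{align}
Here (\ref{Eqn:LowMix}) follows from (\ref{Eqn:Lebesgue}) and
(\ref{Eqn:Track}).  For (\ref{Eqn:LowHit}) take $D=A^c$.  The left
side equals $|\sigma_j|+\sum_{s\leq j}\nu_s(1_DKT)^{j-s}(D)$.  The
probability on the right equals $\delta_x(1_DT)^j(D)$, and by
induction $\delta_x(1_DT)^j\leq\sigma_j+\sum_{s\leq j}\nu_s(1_DT)^{j-s}$.
Now apply (\ref{Eqn:Track}).

\medskip\noindent\emph{The chain $S_k$.}
To give the states of $U$ positive mass, take $\kappa>0$ and define a
matrix $F$ as follows.  On $V\times V$ let $F(v,w)=\pi_V(v)S(v,w)$.
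Whenever $\hat S(u_t,w)>0$, let
$F(u_t,w)=F(w,u_t)=\kappa^{k+1-t}\hat S(u_t,w)$.  The other entries are
zero.  Each row sum $F(v)$ equals the corresponding column sum.  So
the chain $S^\kappa(v,w)=F(v,w)/F(v)$ has a stationary distribution
$\pi^\kappa$ proportional to the row sums, and it is reversible if $T$
is.

As $\kappa\to0$ we have $F(u_t)\sim\kappa^{k+1-t}$, and so
$S^\kappa\to\hat S$ and $\pi^\kappa\to\pi_V$.  In the standard
orthonormal basis of $L_2(\pi^\kappa)$, the matrix of $S^\kappa$ is
$F(v,w)/\sqrt{F(v)F(w)}$.  Its entries involving $U$ are
$O(\sqrt\kappa)$, and the others converge to those for $S$.  Hence
$\rho(S^\kappa)\to\rho(S)$ and $\lambda(S^\kappa)\to\lambda(S)$.  The
same estimate shows that the ratio defining $\Phi$ tends to one for
nonempty subsets of $U$ and for their complements.  For any other set
$B$ it tends to the ratio of $B\cap V$ under $S$.  Hence
$\Phi(S^\kappa)\to\Phi(S)$.

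Fix $\kappa$ so small that $\rho$, $\lambda$, $\Phi$,
$\Delta_1,\ldots,\Delta_k$, the rows of $S^\kappa$, and $\pi^\kappa$
are all within $k^{-2}$ of their limits.  Define
$$S_k(v,\cdot)\equiv(1-1/k)\,S^\kappa(v,\cdot)+\pi^\kappa/k .$$
This chain is strictly positive, is reversible if $T$ is, and
satisfies (a).  Its rows are within $2/k$ of those of $\hat S$.  Over
a number of steps with a fixed distribution we may therefore exchange
$S_k$ and $\hat S$ at a cost of $o(1)$.

\medskip\noindent\emph{Proof of (b)--(d).}
By (\ref{Eqn:LowMix}), $\liminf\Delta((S_k)_a)\geq\pi(A)-T_a(x,A)$ for
every listed pair.  This is the first assertion of (c).  Applying it
to point masses and to convolution powers of $a$ gives the lower
bounds on mixing times in (b) and (c).  For the lower bound in (d),
choose a rational $\beta'\in(\alpha,\beta)$.  Summing
(\ref{Eqn:LowHit}) over $j$ with Fatou's lemma, for the listed pairs
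with $\pi(A)\geq\beta'$, gives
$\liminf H_\alpha(S_k)\geq H_{\beta'}(T)\geq H_\beta(T)$.

For the upper bound in (b), let $n=\tau_\epsilon(T)<\infty$.  By
(\ref{Eqn:Double}) for $\hat S$, all large $k$ satisfy
$$\Delta_{2n-1}(S_k)=(1-1/k)^{2n-1}\Delta_{2n-1}(S^\kappa)
\leq(1-1/k)(\epsilon+3k^{-2})\leq\epsilon .$$

For the upper bound in (c), let $n=\tau(T_a)<\infty$ and let $b$ be the
$12n$-fold convolution of $a$.  Then $\Delta(T_b)\leq2^{-13}$.  There
is a nonempty set $B$ with $\pi(B)\leq1/2$, and for $y\in B$ we have
$a_0^n\leq(T_a)^n(y,B)\leq3/4$.  So $b_0\leq(3/4)^{12}<0.032$.  By
(\ref{Eqn:Dominate}) with $r=5$, every row of $(S_b)^5S^j$ with
$j\geq1$ is within $\Delta(T_b)+1/5+b_0^5+o(1)$ of $\pi_V$.  Averaging
over $j\sim b$ costs a further $b_0$.  By (\ref{Eqn:Exit}), one initial
step of $\hat S_b$ ends in $V$ except with probability at most
$\Delta(T_b)$.  Thus, for large $k$,
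$$\Delta_7((S_k)_b)\leq2^{-12}+\tfrac15+b_0+b_0^5+o(1)<\tfrac14,$$
which gives $\tau((S_k)_a)\leq84n$.

For the upper bound in (d) we sample at a geometric time, as in
\citet{peressousi}.  Let $H=H_\alpha(T)<\infty$ and
$\gamma=\beta-\alpha$, and let $b$ be geometric on $\{1,2,\ldots\}$
with mean $1/p=2H+1$.  If $0\leq f\leq1$ and $g=T_bf$, then
$g\geq(1-p)Tg$, so $(1-p)^jg(X_j)$ is a supermartingale.  Stop it when
$g\geq c$ and use $(1-p)^j\geq1-pj$ to get
\begin{align}\label{Eqn:Resolvent}
\pi(T_bf\geq c)\geq\alpha\quad\Longrightarrow\quad
T_bf\geq c/2\ \text{ everywhere}.
\end{align}
Taking $f=1_{Z^c}$ and $c=1$ shows that the right side of
(\ref{Eqn:Exit}) is at most $1/2$.  Next let $\pi^\kappa(B)\geq\beta$,
take $G$ from (\ref{Eqn:Dominate}) with $r=\lceil8/\gamma\rceil$, and
put $f=G1_{B\cap V}$ and $c=\gamma-k^{-2}$.  Then
$\pi(T_bf)\geq\alpha+c$, so (\ref{Eqn:Resolvent}) applies.  For large
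$k$ it follows that, uniformly in $B$ and in the state $u$,
$$((S_k)_b)^{r+1}S_k(u,B)\geq\frac12\Big(\frac\gamma2-\frac\gamma8\Big)-o(1)
\geq\frac\gamma6 .$$
Such a trial lasts $(r+1)(2H+1)+1\leq20(H+1)/\gamma$ steps on average.
Repeating it until $B$ is reached and using Wald's identity gives
$H_\beta(S_k)\leq120(H+1)/\gamma^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Hit}]
Fix $\beta\in(\alpha,\frac12)$.  There is a constant $C$, depending
only on $\beta$, such that every finite, irreducible, aperiodic,
reversible chain $S$ satisfies
\begin{gather*}
\frac{C^{-1}}{1-\rho(S)}\leq\tau(S)\leq C\Big(\frac1{1-\rho(S)}+H_{1/2}(S)\Big),\\
\tau\Big(\frac{I+S}2\Big)+\tau_{\rm ave}(S)\leq C(1+H_\beta(S)).
\end{gather*}
The first inequality is the finite case of the spectral bound quoted
above.  The second follows by Markov's inequality from \citet{bhp}
(Proposition 1.7 and Remark 1.8 of arXiv:1409.3250).  The third is in
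Theorems 1.1 and 1.4 of \citet{peressousi}.  Apply them to $S_k$ and
use Theorem~\ref{Thm:Transfer}.

It remains to bound $H_\alpha(T)$ by each of the three mixing times.
If $\Delta(T_a)\leq1/4$ with $a$ supported on $\{0,\ldots,m\}$, and
$2^{-j}\leq\alpha$, then $(T_a)^j(x,A)\geq\alpha/2$ for all $x$
whenever $\pi(A)\geq\alpha$.  So $H_\alpha(T)\leq2jm/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Sharp}(ii)]
The mechanism is as follows.  A state holds two independent letters,
and a bit that decides which letter is shared with the past and which
with the future.  If a rounding keeps the letters but changes the bit,
then past and future receive the same letter.  We arrange for this to
be detectable at whichever scale a rounding first loses information.

\medskip\noindent\emph{The state space.}
Put $h=n-1$ and fix an integer $q\geq1600h/\eta$.  Let $\W$ be the set
of words $w\in\{1,\ldots,q\}^{2h}$ with $w_i\neq w_{i+1}$ for all $i$.
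View $w$ as a path with vertices $0,\ldots,2h$, in which the edge from
$i-1$ to $i$ has color $w_i$.  For each $w$, give vertex $h$ two
\emph{slots}, numbered $0$ and $1$, and give every other vertex one
slot.  For any two colors, at most $d\equiv12h|\W|/q$ slots lie at the
ends of edges of those colors.

Choose an integer $L_0\geq16/\eta$ such that $8^{L_0}$ exceeds the
number of slots and $|\W|\sum_{L\geq L_0}e^{-L/32}\leq\eta$.  For
$L\geq L_0$, identify the field with $8^L$ elements with the strings
of length $L$ over eight letters, and assign distinct field elements
to the slots.  Let $\Omega_L$ be the set of polynomials of degree less
than $d$ over this field.  By evaluation, a polynomial places a string
in each slot.  For a uniform polynomial, any $d$ of these strings are
independent and uniform.

Let $\X=\prod_{L\geq L_0}\Omega_L$, let $\pi$ be the product of the
uniform measures, and let $\cP$ be the partition given by the first
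coordinate.  We call the coordinate $x(L)\in\Omega_L$ the $L$th
\emph{layer} of $x$.

For each $L$ there are maps $c_{L,w}:\Omega_{L+1}\to\{0,1\}^L$,
$w\in\W$, such that for all $z\neq z'$,
\begin{align}\label{Eqn:Code}
\#\{w:c_{L,w}(z)\text{ and }c_{L,w}(z')\text{ differ in fewer than }
L/4\text{ places}\}\leq\eta|\W| .
\end{align}
To see this, choose all their values independently and uniformly.  By
Hoeffding's inequality a given pair violates (\ref{Eqn:Code}) with
probability at most $2^{|\W|}e^{-\eta|\W|L/8}$.  The number of pairs is
at most $8^{4dL}\leq e^{100h|\W|L/q}\leq e^{\eta|\W|L/16}$.  The
product of these bounds is less than one.

For each $x\in\X$, layer $L$, word $w$ and vertex $i$ we define two
strings, $\sIn_{w,i}(x)$ and $\sOut_{w,i}(x)$, suppressing $L$ in the
notation.  If $i\neq h$, both equal the string that $x(L)$ places in
the slot at that vertex.  If $i=h$, let $c=c_{L,w}(x(L+1))$.  The
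$\ell$th letter of $\sIn_{w,h}(x)$ is the $\ell$th letter in slot
$c_\ell$, and that of $\sOut_{w,h}(x)$ is the $\ell$th letter in slot
$1-c_\ell$.  For a color $r$ let
$$\varphi_r(x)\equiv\Big(\big(\sOut_{w,i-1}(x),\,\sIn_{w,i}(x)\big):
\ L\geq L_0,\ w\in\W,\ 1\leq i\leq2h,\ w_i=r\Big).$$

Under $\pi$, for $r\neq r'$, the strings in $\varphi_r$ and
$\varphi_{r'}$ are independent and uniform, apart from the identities
$\sIn_{w,i}=\sOut_{w,i}$ for $i\neq h$.  Indeed, condition on the
layers above $L$, which determine all strings at those layers.  At
layer $L$ at most $d$ slots are involved, so their contents are
independent and uniform.  Exchanging prescribed letters between two
slots does not change this.  No identity occurs within $\varphi_r$
alone, because $w_i\neq w_{i+1}$.  So $\varphi_r$ is uniformly
distributed.

\medskip\noindent\emph{The chain.}
Let $J$ exchange the two strings in every pair.  Let $T_r(x,\cdot)$ be
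a regular conditional distribution of $\pi$ given
$\varphi_r=J\varphi_r(x)$, and let $T=q^{-1}\sum_rT_r$.  Each $T_r$ is
reversible with respect to $\pi$, since $J$ is an involution that
preserves the law of $\varphi_r$.

We will show that $T_{r_1}\cdots T_{r_n}(x,\cdot)=\pi$ for almost
every $x$, provided that consecutive colors differ.  Let
$x_0,\ldots,x_n$ be a stationary path with these colors, and let
$Y_t=\varphi_{r_t}(x_{t-1})$.  By the previous paragraph, given
$x_0,\ldots,x_{t-1}$, each string of $Y_{t+1}$ is either a fresh
uniform string or a copy of a string of $Y_t$.  No string is copied
into two positions.  The first string of the pair $(w,i)$ can be
copied only to the first string of $(w,i+1)$, and only if $i\neq h$.
The second can be copied only to the second string of $(w,i-1)$, and
only if $i\neq h+1$.

The index $i$ of a surviving string thus moves monotonically within
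$\{1,\ldots,h\}$ or within $\{h+1,\ldots,2h\}$.  So no string of $Y_1$
survives to $Y_{h+1}=Y_n$.  Hence $Y_n$ is uniform given $x_0$, and
$x_n$ has law $\pi$ given $x_0$, as claimed.  Delete from $\X$ the
exceptional null set, together with the null set of points that can
reach it with positive probability.  On the remaining space
$\Delta_n(T)\leq h/q\leq\eta$.

\medskip\noindent\emph{The lower bound.}
Let $S=\Lambda T\Gamma$ resolve $\cP$ with error $\eta$, and put
$\theta=\Delta_{2h}(S)$.  Realize a stationary path $(v_t)$ of $S$ by
drawing $x_0^-\sim\pi$ and then, successively,
$$v_t\sim\Gamma(x_t^-,\cdot),\qquad x_t^+\sim\Lambda(v_t,\cdot),\qquad
x_{t+1}^-\sim T_{r_{t+1}}(x_t^+,\cdot),$$
with independent uniform colors $r_t$.  Given $v_t$, the points
$x_t^-$ and $x_t^+$ are independent draws from the atomless measure
$\Lambda(v_t,\cdot)$.  So the first layer $j_t$ at which they differ is
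finite almost surely.  By assumption $\Pr(j_t=L_0)\leq\eta$.  Let
$\mathcal{G}$ be the event that $j_h\leq j_t$ for all $0\leq t\leq2h$.
We will show that
\begin{align}\label{Eqn:Squeeze}
\frac{1/3-2\theta}{7h}\leq\Pr(\mathcal{G})\leq\theta+4\eta .
\end{align}
This gives $(7h+2)\theta\geq1/3-28h\eta>0.26$, and hence
$\theta>1/(30n)$, as desired.

For the left inequality, consider the minima of $j_t$ over the time
intervals $[0,h)$, $[4h,5h)$ and $[8h,9h)$.  They are separated by the
runs of $S$ from $v_h$ to $v_{4h-1}$ and from $v_{5h}$ to $v_{8h-1}$,
each of at least $2h$ steps.  Their joint law is therefore within
$2\theta$ of that of three independent, identically distributed
variables.  So with probability at least $1/3-2\theta$ the middle one
is no larger than the other two.  In that case the minimum over
$[0,9h)$ is attained at one of the $7h$ times in $[h,8h)$, and the
corresponding time shift of $\mathcal{G}$ occurs.  Stationarity gives
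the inequality.

For the right inequality, let $w=(r_1,\ldots,r_{2h})$ and $L=j_h-1$.
Every $T_r$ preserves $\pi$, so $w$ is independent of $(x_h^-,x_h^+)$.
By (\ref{Eqn:Code}), outside an event of probability at most
$\eta+2h/q+\eta\leq3\eta$, we have $L\geq L_0$ and $w\in\W$, and the
codewords $c_{L,w}(x_h^-(L+1))$ and $c_{L,w}(x_h^+(L+1))$ differ in at
least $L/4$ places.  Suppose that $\mathcal{G}$ also occurs.  Then
$x_t^-(L)=x_t^+(L)$ for all $0\leq t\leq2h$.  The transitions ensure
that $\sIn_{w,t}(x_t^-)=\sOut_{w,t-1}(x_{t-1}^+)$ almost surely for
$1\leq t\leq2h$, so at layer $L$
$$\sOut_{w,0}(x_0^-)=\sIn_{w,h}(x_h^-),\qquad
\sIn_{w,2h}(x_{2h}^+)=\sOut_{w,h}(x_h^+).$$
Wherever the codewords differ, these two strings take their letter
from the same slot.  Thus $(x_0^-,x_{2h}^+)$ lies in the set $B$ of
pairs $(x,y)$ such that, for some layer $L$ and word $w$, the strings
$\sOut_{w,0}(x)$ and $\sIn_{w,2h}(y)$ agree in at least $L/4$ places.

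Independent uniform letters agree with probability $1/8$, so
Hoeffding's inequality gives
$(\pi\otimes\pi)(B)\leq|\W|\sum_{L\geq L_0}e^{-L/32}\leq\eta$.  Given
$(v_0,v_{2h})$, the pair $(x_0^-,x_{2h}^+)$ has law
$\Lambda(v_0,\cdot)\otimes\Lambda(v_{2h},\cdot)$.  Its unconditional
law is therefore within $\theta$ of $\pi\otimes\pi$.  Hence
$\Pr(\mathcal{G})-3\eta\leq\eta+\theta$, which completes
(\ref{Eqn:Squeeze}).
\end{proof}

\end{document}
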